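# Amnesia at Every Scale: Learning Hidden Markov Models in Transportation Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that learns to generate the output of an arbitrary hidden Markov model (HMM). Error is measured in transportation distance: the expected fraction of symbols that must be changed to turn a generated string into a correctly distributed one. The only assumption on the source is a known bound $I\ge1$ on the mutual information between every prefix and the rest of the string. For an $n$-state HMM this information is at most $\ln n$. From independent strings of length $\ell$ over an alphabet $\Sigma$, the algorithm reaches error $\epsilon$ in expected time $\exp(O(I(I+\log|\Sigma|)\log^6\ell/\epsilon^3))$. For fixed $\epsilon$ this is quasi-polynomial for all HMMs, with no condition on conditioning, state separation or mixing. For a stationary HMM with a known bound on its mixing time, one long string suffices. We also show that statistical query algorithms need complexity $\exp(\Omega(I^2))$ for binary sources of length of order $I^2$ or more. The quadratic dependence on $I$ is therefore optimal in that model, although $\exp(O(I))$ contexts suffice for prediction at fixed accuracy.

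## 1. Introduction

A model of sequences has two uses. It assigns probabilities to given strings, and it produces new strings that resemble those of the source. Ron, Singer and Tishby [20] asked for both, and obtained both for Probabilistic Suffix Automata (PSAs), whose state is a suffix of variable length. They chose this class because the richer class of HMMs appears to be intractable: even deterministic probabilistic automata can encode noisy parity functions [11].

For prediction, this obstacle has since been bypassed. Sharan, Kakade, Liang and Valiant [22] showed that if the past and the future of a source share at most $I$ nats, then a Markov chain of order $I/\epsilon$ has Kullback–Leibler (KL) error at most $\epsilon$ per symbol. This applies to every HMM.

A good predictor, however, can be a poor generator. Consider a source that tosses a coin, writes the outcome $\ell/3$ times, writes $\ell/3$ random bits, and writes the outcome $\ell/3$ more times. Its position-dependent Markov approximation of any order between $1$ and $\ell/3$ has KL error only $(\ln2)/\ell$ per symbol. Yet half of the strings that this approximation generates contradict themselves, and a third of their symbols must be changed to repair them.

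In this paper we require the hypothesis to generate strings that can be made to follow the law of the source *exactly* by changing an expected $\epsilon$ fraction of their symbols. This is closeness in the transportation distance $\bar d$, also called the Ornstein distance. It forces the hypothesis to reproduce all dependencies that are expensive to repair, however long their range.

Our main result is that the assumption of [22] suffices for this task too. Given independent strings of length $\ell$ and the bound $I$, our algorithm finds such a hypothesis with confidence $1-\delta$ in expected time

$$\exp\!\Big(O\big(I(I+\log|\Sigma|)\log^6\ell\,/\,\epsilon^3\big)\Big)\cdot\delta^{-O(1)} .\tag{1}$$

The algorithm rests on a particular way of forgetting. Divide a block of the string into $r$ pieces, and resample each piece in turn given the other pieces of the block. The new block retains at most $rI$ nats about the old one, however long the block is. At the same time, the *law* of the whole string moves by only $O(\sqrt{rI})$ pieces, although every piece may have changed. A block can thus be replaced by a summary whose size does not grow with its length. The algorithm counts pairs of summaries of neighboring blocks, merges the blocks, and forgets again.

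We complement the algorithm with two lower bounds. First, statistical query algorithms, of which ours is one, need complexity $\exp(\Omega(I^2))$ at a fixed accuracy. For HMMs this is $n^{\Omega(\log n)}$. Second, two HMMs of polynomial size can be far apart in $\bar d$ and yet agree on all marginals of order $\ell^{\Omega(1/\log\log\ell)}$. Hence counting short substrings, with or without gaps, cannot replace the hierarchy of summaries.

Our hypothesis is a sampling procedure and not an $n$-state HMM. The guarantee concerns whole strings and not the continuation of a prescribed prefix. For PSAs themselves the algorithm of [20] is much faster.

### 1.1. Related Work

Polynomial-time algorithms for HMMs and probabilistic automata are known under spectral conditions [9], [18], under distinguishability of the states [4], or with access to conditional queries [13], [14]. They achieve small variation distance, which is stronger than our goal, but they do not apply to random samples from an arbitrary HMM. The results of [8] and [22] do apply to arbitrary HMMs, and concern prediction.

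Estimation in $\bar d$ was studied by Ornstein and Weiss [19], who proved consistency for the class of B-processes. Csiszár and Talata [5] obtained rates for Markov estimators under non-nullness and continuity conditions. These methods count contiguous blocks, and so are subject to our second lower bound. We know of no earlier quasi-polynomial algorithm that learns all HMMs in $\bar d$.

Our proofs draw on several known ideas. Lemma 3 extends Marton's coupling argument for product measures [15]; she also used resampling to study weakly dependent measures [16]. The closest structural result is due to Austin [1]. He showed that a measure on a product space is essentially a mixture of concentrated measures, whose number is exponential in its total correlation. His proof splits the measure along Lipschitz functions that fail to concentrate, and uses the dual total correlation that appears in Lemma 2. Our summaries play a similar role, but need no search for such functions. Lemma 4 uses Wyner's soft covering argument [23] in a one-shot form, as in [6].

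The first lower bound uses planted constraints built from a code, in the spirit of [7] and [22]. The second applies Shamir's secret sharing [21] recursively, as was done for broadcasting on trees by Mossel [17] and by Koehler and Mossel [12].

### 1.2. Overview of the Paper

Sections 2 and 3 fix the notation and the learning model. Section 4 constructs summaries for a single block. The algorithm appears in Section 5 and is analyzed in Section 6. Section 7 applies it to HMMs and to a single sample string, and Section 8 states the lower bounds. Appendix A contains the sampling and running time estimates, and Appendix B proves the lower bounds.

## 2. Preliminaries

### 2.1. Basic Definitions and Notations

Let $|\Sigma|\ge2$ and $\ell\ge2$, and write $[N]=\{1,\dots,N\}$. Entropy $H$ and mutual information $\mathrm{MI}$ are measured in nats. The variation distance is $\|\mu-\nu\|=\frac12\sum_u|\mu(u)-\nu(u)|$. The notation $x=e^{\pm\alpha}y$ means $e^{-\alpha}y\le x\le e^\alpha y$.

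For a Markov kernel $K$ with input law $\mu$, we denote the output law by $\mu K$, and the joint law of input and output by $\mu\otimes K$. Whenever several kernels are applied, they use independent randomness.

We use the inequalities of Pinsker, Hoeffding and McDiarmid, and two further standard facts.

- If $J,J'$ are laws of a pair $(a,u)$, then the triangle inequality gives
$$\mathbb E_{a\sim J}\|J(\cdot|a)-J'(\cdot|a)\|\le2\|J-J'\|.\tag{2}$$
- If $\mu,\nu$ are laws on $\Omega$ and $\|\mu-\nu\|\le\xi\le\frac12$, then Fano's inequality for a maximal coupling gives
$$|H(\mu)-H(\nu)|\le\xi\ln|\Omega|+2\sqrt\xi.\tag{3}$$

### 2.2. Hidden Markov Models and Predictive Information

An *$n$-state HMM* is a Markov chain on $n$ states which emits, at each position, a random symbol whose law depends on the current state. Transition and emission probabilities may depend on the position.

Following the terminology of [3], the *predictive information* of a law $P$ on strings is

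$$\mathrm{PI}(P)=\max_t\mathrm{MI}(X_{\le t};X_{>t}),\qquad X\sim P.$$

**Lemma 1.**

1. *For every interval $A$ of positions, $\mathrm{MI}(X_A;X_{A^c})\le2\,\mathrm{PI}(P)$.*
2. *If for every $t$ the matrix $(P(uv))_{u\in\Sigma^t,\,v\in\Sigma^{\ell-t}}$ has rank at most $n$, then $\mathrm{PI}(P)\le\ln n$. This holds for every $n$-state HMM.*

**Proof:** Let $L$ and $R$ be the parts of $X$ to the left and right of $A$. Then

$$\mathrm{MI}(X_A;L,R)=\mathrm{MI}(X_A;L)+\mathrm{MI}(X_A;R\mid L)\le\mathrm{MI}(X_A,R;L)+\mathrm{MI}(L,X_A;R).$$

For the second claim, choose among the conditional laws $P(\cdot|u)$ a basis of their span of maximal volume, that is, a barycentric spanner [2]. By Cramer's rule every $P(\cdot|u)$ is a combination of the basis with coefficients in $[-1,1]$. Hence $P(\cdot|u)\le n\nu$, where $\nu$ is the average of the basis. The mutual information is at most $\mathbb E\,D_{KL}(P(\cdot|X_{\le t})\,\|\,\nu)\le\ln n$. For an HMM the matrix factors through the hidden state at position $t$. ∎

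## 3. The Learning Model

**Definition.** The *transportation distance* between laws $P,Q$ on $\Sigma^\ell$ is

$$\bar d(P,Q)=\min\ \frac1\ell\,\mathbb E\,\big|\{i:X_i\ne Y_i\}\big|,$$

where the minimum is over all couplings of $X\sim P$ and $Y\sim Q$. We call $Q$ an **$\epsilon$-close** hypothesis if $\bar d(P,Q)\le\epsilon$.

This is a metric, and $\bar d(P,Q)\le\|P-Q\|$. An $\epsilon$-close hypothesis reproduces, to within $\epsilon$, the mean of every statistic that changes by at most $1/\ell$ when one symbol changes. There is no limit on the complexity of the statistic. In particular, for a source of high entropy, replaying the sample does not give an $\epsilon$-close hypothesis.

The learner is given $\epsilon,\delta\in(0,1)$, a number $I\ge\max(1,\mathrm{PI}(P))$, and independent strings drawn from $P$. It must output a procedure for drawing from a law $Q$ which, with probability at least $1-\delta$, is $\epsilon$-close. Learning from a single string is treated in Section 7.2.

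## 4. Emulation of a Block by a Short Summary

In this section $\mu$ is a law of full support on a finite product $\Omega_1\times\dots\times\Omega_r$. We call the $r$ coordinates *pieces*. None of the bounds depends on the sizes of the sets $\Omega_i$.

Let $T_i$ be the kernel that replaces piece $i$ of $u$ by a draw from $\mu(\cdot|u_{-i})$, where $u_{-i}$ denotes the other pieces. Each $T_i$ is reversible with respect to $\mu$, and so preserves $\mu$. The *sweep* of $\mu$ is $G=T_1T_2\cdots T_r$, which is one pass of the Gibbs sampler:

$$G(c,u)=\prod_{i=1}^r\mu(u_i\mid u_{<i},c_{>i}).\tag{4}$$

The *double sweep* is $K=T_r\cdots T_1T_1\cdots T_r$. By reversibility,

$$(\mu\otimes K)(u,v)=\sum_c\mu(c)\,G(c,u)\,G(c,v).\tag{5}$$

We first bound how much a sweep remembers.

**Lemma 2.** *If $C\sim\mu$ and $U\sim G(C,\cdot)$, then $\mathrm{MI}(C;U)\le\sum_{i<r}\mathrm{MI}(C_{\le i};C_{>i})$.*

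**Proof:** Each intermediate state $(U_{\le i},C_{>i})$ has law $\mu$. Hence $H(U)=H(C)$, and by (4), $H(U|C)=\sum_iH(C_i|C_{-i})$. Therefore

$$\mathrm{MI}(C;U)=\sum_i\big[H(C_i|C_{<i})-H(C_i|C_{-i})\big]=\sum_{i<r}\mathrm{MI}(C_i;C_{>i}\mid C_{<i}).$$

The $i$th term is at most $\mathrm{MI}(C_{\le i};C_{>i})$. ∎

Next we show that sweeping a block has little effect on its joint law with its surroundings $Z$.

**Lemma 3.** *Let $(U,Z)$ be jointly distributed with $U\sim\mu$, and let $V\sim K(U,\cdot)$. The laws of $(U,Z)$ and $(V,Z)$ have a coupling in which the second components agree and the expected number of differing pieces is at most $\sqrt{r\,\mathrm{MI}(U;Z)}$.*

**Proof:** Let $U=U^0,U^1,\dots,U^{2r}=V$ be the states of the double sweep. Each has law $\mu$. Suppose that step $s$ resamples piece $i$, and put

$$\Delta_s=\mathrm{MI}(U^{s-1}_i;Z\mid U^{s-1}_{-i}).$$

After the step, piece $i$ is independent of $Z$ given the other pieces. So $\mathrm{MI}(U^s;Z)=\mathrm{MI}(U^{s-1};Z)-\Delta_s$, and consequently $\sum_s\Delta_s\le\mathrm{MI}(U;Z)$.

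The laws of $(U^{s-1},Z)$ and $(U^s,Z)$ have the same marginal on everything except piece $i$. Given everything else, the two conditional laws of piece $i$ have expected KL-divergence $\Delta_s$. By the inequalities of Pinsker and Jensen, the two laws can be coupled so that only piece $i$ may differ, and it differs with probability at most $\sqrt{\Delta_s/2}$.

Compose these $2r$ couplings. The expected number of differing pieces is at most $\sum_s\sqrt{\Delta_s/2}\le\sqrt{r\sum_s\Delta_s}$. ∎

Finally we make the double sweep pass through a small set. An *encoder* is a kernel $E$ from $\Omega_1\times\dots\times\Omega_r$ to $[N]$ with positive entries, and its output is the *summary*. Its *decoder* and its *round trip* with respect to $\mu$ are

$$D(a,v)=\frac{\mu(v)E(v,a)}{q(a)},\qquad R=ED,\qquad\text{where }q=\mu E.\tag{6}$$

Note that $\mu R=\mu$.

**Lemma 4.** *Let $s\ge1$, and suppose that $\mathrm{MI}(C_{\le i};C_{>i})\le s$ for all $i$ when $C\sim\mu$. Let $0<\eta<1$ and $N\ge e^{2rs/\eta}/\eta^2$. Draw* exemplars *$c_1,\dots,c_N$ independently from $\mu$. With probability at least $1-e^{-2\eta^2N}$ the following holds. If $E$ is any encoder such that, for every $u$, the law $E(u,\cdot)$ is within variation distance $2\eta$ of*

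$$a\mapsto G(c_a,u)\Big/\sum_{a'}G(c_{a'},u),\tag{7}$$

*then its round trip satisfies $\|\mu\otimes R-\mu\otimes K\|\le18\eta$.*

**Proof:** Put $\Lambda=\mu\otimes K$ and $\hat\Lambda(u,v)=\frac1N\sum_aG(c_a,u)G(c_a,v)$. We first show that these two laws are close.

Let $C\sim\mu$, and let $U,V$ be independent draws from $G(C,\cdot)$. By (5), $(U,V)\sim\Lambda$. By conditional independence and Lemma 2,

$$\mathrm{MI}(C;U,V)\le\mathrm{MI}(C;U)+\mathrm{MI}(C;V)\le2(r-1)s.$$

Let $\rho(c,u,v)=G(c,u)G(c,v)/\Lambda(u,v)$ and $\tau=e^{2rs/\eta}$. The mean of $\ln\rho(C,U,V)$ is $\mathrm{MI}(C;U,V)$. The mean of its negative part is at most $\max_x x\ln(1/x)<1$. Markov's inequality, applied to the positive part, gives $\Pr[\rho(C,U,V)>\tau]\le\eta$.

For fixed $(u,v)$, the ratio $\hat\Lambda/\Lambda$ is an average of $N$ independent variables $\rho(c_a,u,v)$ of mean $1$. Split each according to whether it exceeds $\tau$. The small parts have variance at most $\tau$, so their average deviates from its mean by at most $\sqrt{\tau/N}$ in expectation. The average of the large parts deviates, in expectation, by at most twice its mean. Summing with weights $\Lambda(u,v)/2$ gives

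$$\mathbb E\|\hat\Lambda-\Lambda\|\le\tfrac12\sqrt{\tau/N}+\Pr[\rho(C,U,V)>\tau]\le2\eta.$$

Changing one exemplar changes $\|\hat\Lambda-\Lambda\|$ by at most $1/N$. By McDiarmid's inequality, $\|\hat\Lambda-\Lambda\|\le3\eta$ with probability at least $1-e^{-2\eta^2N}$. Assume that this holds.

Consider the laws $J_0(a,u)=G(c_a,u)/N$ and $J_1(a,u)=\mu(u)E(u,a)$. Their marginals on $u$ are marginals of $\hat\Lambda$ and $\Lambda$, and so are within $3\eta$. Their conditional laws given $u$ are within $2\eta$. Hence $\|J_0-J_1\|\le5\eta$.

Extend each of them by an independent second draw $v$ from the conditional law of $u$ given $a$. By (2), the extended laws are within $15\eta$. Their marginals on $(u,v)$ are $\hat\Lambda$ and $\mu\otimes R$, and the triangle inequality completes the proof. ∎

## 5. The Learning Algorithm

The algorithm works from short blocks to long ones. Suppose that two neighboring blocks have both been passed through their round trips. Their joint law is then determined by the joint law of their two summaries, which is a table with $N^2$ entries and can be estimated by counting. This gives a model of the merged block. Lemma 4, applied to that model, gives an encoder for the merged block with only $N$ summaries again.

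Let $h=\lceil\log_2\ell\rceil$. We pad the strings to length $2^h$ with positions whose alphabet has a single letter. This leaves the predictive information unchanged, and removing the padding at most doubles $\bar d$. In this section, the next, and Appendix A, $\ell$ denotes the padded length.

Let $\eta=1/\lceil42h/\epsilon\rceil$. Let $r$ be the least power of two that is at least $2I/\eta^2$, or $\ell$ if that is smaller. The other parameters are

$$N=\Big\lceil\eta^{-2}\big(e^{4rhI/\eta}+|\Sigma|^r+\ln(2\ell/\delta)\big)\Big\rceil,\qquad \xi=\frac{\eta}{14\,r\ell|\Sigma|},$$

$$S=(N/\eta)^{2h},\qquad m=\Big\lceil2S^4\xi^{-2}\ln\big(12\,\ell rN^2|\Sigma|^\ell/\delta\big)\Big\rceil.$$

The *blocks of level $j$* are the dyadic intervals of length $r2^j$, for $0\le j\le J=\log_2(\ell/r)$. The single block of level $J$ is the *root*. A block of positive level has two halves, and is also divided into $r$ pieces of equal length. Each piece is either shorter than $r$ or is itself a block. We write $u[y]_i$ for $u$ with piece $i$ replaced by $y$.

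For each block $A$ the algorithm builds a law $Q_A$ of full support on the contents of $A$, and a computable approximation $w_A$ to its probabilities. Except at the root, it also builds an encoder $E_A$. The associated $q_A$, $D_A$ and $R_A$ are defined by (6) with $\mu=Q_A$.

> **Algorithm Learn-Generator**
>
> For $j=0,\dots,J$ and each block $A$ of level $j$, do the following. Omit Steps 2 and 3 at the root.
>
> **1. Model.**
>
> (A) If $j=0$, let $\hat p$ be the empirical law of the contents of $A$ in $m$ new sample strings. Set $Q_A=w_A=(1-\xi/2)\,\hat p+(\xi/2)\cdot\text{uniform}$.
>
> (B) If $j\ge1$, let $A',A''$ be the halves of $A$. Take $m$ new sample strings. To each, apply the round trips of all blocks of levels $0,\dots,j-2$, level by level, and then apply $E_{A'}$ and $E_{A''}$. Let $\hat p$ be the empirical law of the resulting pairs of summaries. Set
> $$Q_A(u'u'')=\sum_{a',a''}\hat p(a',a'')\,D_{A'}(a',u')\,D_{A''}(a'',u''),$$
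> $$F_A(u'u'')=\sum_{a',a''}\hat p(a',a'')\,\frac{E_{A'}(u',a')\,E_{A''}(u'',a'')}{\hat q_{A'}(a')\,\hat q_{A''}(a'')},$$
> $$w_A(u'u'')=w_{A'}(u')\,w_{A''}(u'')\,F_A(u'u'').$$
>
> **2. Encoder.**
>
> (A) If $j=0$, identify the possible contents of $A$ with a subset of $[N]$. Let $g(u,a)$ be $1$ if $a=u$ and $0$ otherwise.
>
> (B) If $j\ge1$, define a function $M_i$ for each piece $i$. If the piece is shorter than $r$, let $M_i(u)=\sum_yw_A(u[y]_i)$. If it is a block $B$, draw and store $y_1,\dots,y_m\sim Q_B$, and let
> $$M_i(u)=\frac1m\sum_{k=1}^m\frac{w_A(u[y_k]_i)}{w_B(y_k)}.$$
> Draw and store exemplars $c_1,\dots,c_N\sim Q_A$, and let
> $$g(u,a)=\prod_{i=1}^r\frac{w_A(z^i)}{M_i(z^i)},\qquad z^i=\big(u_{\le i},(c_a)_{>i}\big).$$
>
> (C) Set $E_A(u,a)=(1-\eta)\,g(u,a)\big/\sum_{a'}g(u,a')+\eta/N$.
>
> **3. Normalization.** Let $\hat q_A(a)$ be the average of $E_A(v,a)$ over $m$ new draws $v\sim Q_A$.
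>
> Output the law $Q$ and the function $w$ of the root.

Above level $0$ these objects are stored as recursive procedures and not as tables. To draw from $Q_A$, draw a pair from $\hat p$ and decode both summaries. To draw from $D_A(a,\cdot)$, repeatedly draw $v\sim Q_A$ and accept it with probability $E_A(v,a)$. Both procedures are exact. The estimates $\hat q_A$ and $M_i$ are used only to define the functions $w_A$ and the encoders.

## 6. Analysis of the Learning Algorithm

**Theorem 1.** *Let $I\ge1$, and let $P$ be any law on $\Sigma^\ell$ with $\mathrm{PI}(P)\le I$. For all $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$, the output of* Learn-Generator *satisfies:*

1. *$\bar d(P,Q)\le\epsilon$;*
2. *$w(x)=e^{\pm\epsilon}Q(x)$ for every string $x$.*

*The sample size, the expected running time, and the expected time to draw from $Q$ or to evaluate $w$ are all bounded by (1).*

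We first isolate the random events that the proof needs. Each expectation below is conditional on all objects built before the estimate is made.

**Definition.** A run of the algorithm is **typical** if the following hold.

1. Every entry of every $\hat p$ is within $\xi/N^2$ of its expectation.
2. Every $\hat q_A(a)$, and every $M_i(u)$ for every $u$, is within a factor $e^{\pm\xi}$ of its expectation.
3. Whenever exemplars are drawn for a block with $\mathrm{PI}(Q_A)\le2hI$, they satisfy the conclusion of Lemma 4 for $\mu=Q_A$.

**Lemma 5.** *A run is typical with probability at least $1-\delta$, and the resource bounds of Theorem 1 hold.*

The proof is given in Appendix A.

Let $P_{-1}=P$, and let $P_j$ be obtained from $P_{j-1}$ by applying $R_A$ to every block $A$ of level $j$. For a block $A$ of level $j$, let $\mu_A$ be the law of its contents under $P_{j-1}$. Let $K_A$ be the double sweep of $Q_A$ if $j\ge1$, and the identity kernel if $j=0$.

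**Lemma 6.** *In a typical run, every block $A$ satisfies:*

1. *$\|\mu_A-Q_A\|\le\xi$;*
2. *$\mathrm{PI}(Q_A)\le2hI$;*
3. *$w_A=e^{\pm2\ell\xi}Q_A$;*
4. *$\|Q_A\otimes R_A-Q_A\otimes K_A\|\le18\eta$, if $A$ is not the root.*

**Proof:**

*1st Claim.* At level $0$, the empirical law is within $\xi/2$ of $\mu_A$, and smoothing adds at most $\xi/2$. At a higher level, let $p$ be the expectation of $\hat p$. By the definition of $P_{j-1}$, the law $\mu_A$ is given exactly by the formula for $Q_A$ with $p$ in place of $\hat p$. Hence $\|\mu_A-Q_A\|\le\|p-\hat p\|\le\xi$.

*2nd Claim.* By (3), moving a law by $\xi$ in variation distance changes its predictive information by at most $3(\xi\ell\ln|\Sigma|+2\sqrt\xi)\le\frac12$. We show by induction that $\mathrm{PI}(Q_A)\le2(j+1)I$ at level $j$. This suffices, since $J+1\le h$. At level $0$ we have $\mathrm{PI}(Q_A)\le I+\frac12$.

Let $j\ge1$, and let $Y',Y''$ be the contents of the halves of $A$ under $P_{j-1}$. They are obtained from the corresponding parts of $X\sim P$ by independent kernels, so $\mathrm{MI}(Y';Y'')\le I$.

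The law of $Y'$ is $\mu_{A'}R_{A'}$, which is within $\xi$ of $Q_{A'}R_{A'}=Q_{A'}$. For a cut that splits $Y'$ into $Y_1$ and $Y_2$, we therefore have

$$\mathrm{MI}(Y_1;Y_2,Y'')=\mathrm{MI}(Y_1;Y_2)+\mathrm{MI}(Y_1;Y''\mid Y_2)\le\big(2jI+\tfrac12\big)+I.$$

Cuts inside $Y''$ are symmetric. Passing from $\mu_A$ to $Q_A$ adds at most $\frac12$, and $I\ge1$ completes the induction.

*3rd Claim.* By (6), if $\hat q$ is replaced by $q$ in $F_A$, then $Q_A=Q_{A'}Q_{A''}F_A$ exactly. The replacement changes $F_A$ by a factor $e^{\pm2\xi}$, and $w_A$ contains fewer than $\ell$ such factors.

*4th Claim.* At level $0$, let $U\sim Q_A$, let $a$ be its summary, and let $V$ be decoded from $a$. The pairs $(U,a)$ and $(V,a)$ have the same law, so $\Pr[U\ne V]\le2\Pr[U\ne a]\le2\eta$.

At a higher level, the third claim shows that the expectation of $M_i(u)$ is $e^{\pm4\ell\xi}\sum_yQ_A(u[y]_i)$. Since the run is typical,

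$$w_A(z)/M_i(z)=e^{\pm7\ell\xi}\,Q_A(z_i|z_{-i})\qquad\text{for every }z.$$

By (4), $g(u,a)=e^{\pm7r\ell\xi}G(c_a,u)$, where $G$ is the sweep of $Q_A$. As $14r\ell\xi\le\eta$, the normalized vector $g(u,\cdot)$ is within a factor $e^{\pm\eta}$ of (7), and hence within $\eta$ of it in variation distance. So $E_A(u,\cdot)$ is within $2\eta$ of (7). The second claim and the third property of a typical run give the result. ∎

**Proof of Theorem 1:** By Lemma 5 we may assume that the run is typical. The statement about $w$ follows from the third claim of Lemma 6. We show that

$$\bar d(P_{j-1},P_j)\le21\eta\qquad(0\le j<J).\tag{8}$$

For each block $A$ of level $j$, a maximal coupling gives a kernel that maps $\mu_A$ to $Q_A$ and changes its input with probability at most $\xi$. Let $P'$ be the result of applying these kernels to $P_{j-1}$. Let $P'_R$ and $P'_K$ be the results of applying to $P'$ all the kernels $R_A$, respectively all the kernels $K_A$, of level $j$.

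Each block changes with probability at most $\xi$, and the round trips act on separate blocks. Hence

$$\bar d(P_{j-1},P')\le\xi,\qquad\bar d(P_j,P'_R)\le\xi.$$

Under $P'$ the block $A$ has law $Q_A$. Given a string drawn from $P'$, couple the outputs of $R_A$ and $K_A$ maximally in each block. By the fourth claim of Lemma 6,

$$\bar d(P'_R,P'_K)\le18\eta.$$

It remains to compare $P'$ with $P'_K$. They are equal if $j=0$. Otherwise, apply the kernels $K_A$ one block at a time. When the turn of $A$ comes, its contents have law $Q_A$. Moreover, every kernel applied so far to $X\sim P$ has acted entirely inside $A$ or entirely outside $A$. By data processing and Lemma 1, the mutual information between $A$ and the rest of the string is at most $2I$.

By Lemma 3, this step costs at most $\sqrt{2rI}$ pieces in expectation, each of length $|A|/r$. Since $J>0$, we have $r\ge2I/\eta^2$. Summing over the blocks gives

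$$\bar d(P',P'_K)\le\sqrt{2I/r}\le\eta.$$

The four bounds and $\xi\le\eta$ prove (8).

At the root, $\mu_A=P_{J-1}$, and this law is within $\xi$ of $Q$. Therefore

$$\bar d(P,Q)\le21\eta J+\xi\le21\eta h\le\epsilon/2.$$

Removing the padding at most doubles the distance. ∎

## 7. Applications

### 7.1. Hidden Markov Models and Sources of Low Rank

Lemma 1 and Theorem 1 give the following.

**Corollary 1.** *Let $n\ge2$ be known. Every $n$-state HMM, and more generally every law whose prefix–suffix matrices have rank at most $n$, can be learned to $\bar d$-error $\epsilon$ with confidence $1-\delta$ from independent strings of length $\ell$, in expected time*

$$n^{O(\log(n|\Sigma|)\log^6\ell/\epsilon^3)}\,\delta^{-O(1)}.$$

This covers all probabilistic finite automata, and all PSAs observed through an unknown memoryless channel. It does not conflict with [11], because a violated parity can be repaired by changing one symbol.

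Theorem 1 also allows the predictive information to grow with the length. For a fixed alphabet and fixed $\epsilon$, sources with $\mathrm{PI}(P)\le\ell^\beta$ are learnable in time $\exp(o(\ell))$ whenever $\beta<\frac12$. By Theorem 2 below, statistical query algorithms cannot achieve this at $\beta=\frac12$.

### 7.2. Learning from a Single String

Consider a stationary HMM whose parameters do not depend on the position, and let $P^T$ be the law of $T$ consecutive symbols. Suppose that any two rows of the $t$-step transition matrix of the hidden chain are within variation distance $\frac12$. We call such a $t$ a bound on the mixing time.

**Corollary 2.** *Given $n\ge2$, $t$, and a single string from such an $n$-state HMM, one can find a length $\ell$ and a generator $Q$ on $\Sigma^\ell$ with the following property. With probability at least $1-\delta$, for every $k$, the concatenation of $k$ independent draws from $Q$ is $\epsilon$-close to $P^{k\ell}$. The length of the sample string and the expected time are at most*

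$$n^{O(\log(n|\Sigma|)\log^6(2t/\epsilon)/\epsilon^3)}\,\delta^{-O(1)}.$$

**Proof:** After $it$ steps from any initial law, the hidden state is within $2^{-i}$ of stationarity. Let $t'=t\lceil\log_2(4/\epsilon)\rceil$ and $\ell=\lceil4t'/\epsilon\rceil$.

Let $m'$ be the sample size of Corollary 1 for error $\epsilon/2$ and failure probability $\delta/2$. Cut from the string $m'$ windows of length $\ell$, separated by gaps of length $t\lceil\log_2(2m'/\delta)\rceil$. Their joint law is within $\delta/2$ of that of independent draws from $P^\ell$. Thus, with probability at least $1-\delta$, we obtain $Q$ with $\bar d(P^\ell,Q)\le\epsilon/2$.

Given any past, the next $\ell$ symbols can be coupled with a fresh draw from $P^\ell$ so that they agree after the first $t'$ positions, except with probability $\epsilon/4$. Doing this window by window shows that $P^{k\ell}$ is within $t'/\ell+\epsilon/4\le\epsilon/2$ of $k$ independent draws from $P^\ell$. Replacing each of these by a draw from $Q$ adds at most $\epsilon/2$. ∎

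Tabulating the windows directly would take time exponential in $t$. Here the dependence on $t$ is quasi-polynomial.

## 8. Lower Bounds

A *statistical query* [10] of tolerance $\tau$ specifies a function $\phi$ from strings to $[-1,1]$, and receives an arbitrary number within $\tau$ of $\mathbb E_P\phi$.

Learn-Generator uses its sample only to estimate the entries of the tables $\hat p$. Each entry is the expectation of a $[0,1]$-valued function of one sample string. It can therefore be run with at most $\ell N^2$ queries of tolerance $\xi/(2N^2)$, by taking as $\hat p$ any law consistent with the answers. For a binary alphabet and fixed $\epsilon$ and $\delta$, both the number of queries and the inverse tolerance are $\exp(O(I^2\log^4\ell))$. The exponent of $I$ cannot be lowered.

**Theorem 2.** *Let $k$ be sufficiently large, and let $\ell$ be a multiple of $6k^2$. There is a family of binary HMMs of length $\ell$ with at most $4^k$ states, and hence predictive information at most $2k\ln2$, with the following property. For every algorithm that makes at most $2^{k^2/40}$ statistical queries of tolerance at least $2^{-k^2/40}$, there are a member $P$ and valid answers for which its output $Q$ has $\bar d(P,Q)>1/100$ with probability at least $\frac12$.*

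The second bound is unconditional and concerns statistics that involve few positions.

**Theorem 3.** *For infinitely many $\ell$ there are two binary HMMs of length $\ell$, each with at most $\ell$ states, whose $\bar d$-distance is at least $\frac13$ and whose marginals agree on every set of at most $\ell^{c/\log\log\ell}$ positions. Here $c>0$ is an absolute constant.*

Any hypothesis that is determined by these marginals has error at least $\frac16$ on one of the two sources. Both theorems are proved in Appendix B. We do not know whether the powers of $\log\ell$ in the exponent of (1) can be removed.

## Appendix A. Proof of Lemma 5

**Typical runs.** Consider $m$ independent copies of a variable with values in $[\lambda/S,\lambda S]$, for some $\lambda>0$. By Hoeffding's inequality, their average has relative error at most $\xi/2$, and so is within a factor $e^{\pm\xi}$ of its mean, except with probability

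$$2\exp\big(-m\xi^2/(2S^4)\big)\le\frac{\delta}{6\,\ell rN^2|\Sigma|^\ell}.\tag{A.1}$$

This applies to $\hat q_A(a)$, because $E_A$ takes values in $[\eta/N,1]$.

It also applies to each sampled $M_i(u)$. Since $E$ and $\hat q$ take values in $[\eta/N,1]$, every function $F$ takes values in $[(\eta/N)^2,(N/\eta)^2]$. Expand $w_A$ along the path from $A$ down to the piece $B$. This writes $w_A(u[y]_i)/w_B(y)$ as a factor that does not depend on $y$, times $\log_2r\le h$ values of functions $F$.

An entry of $\hat p$ deviates by more than $\xi/N^2$ with probability at most $2\exp(-2m\xi^2/N^4)$, which is also bounded by (A.1).

There are fewer than $\ell$ blocks, and each has at most $N^2+N+r|\Sigma|^\ell\le3rN^2|\Sigma|^\ell$ estimates. So the first two properties of a typical run fail with probability at most $\delta/2$. By Lemma 4 with $s=2hI$, the third fails with probability at most $\ell e^{-2\eta^2N}\le\delta/2$.

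**Resources.** Let $t_j\ge1$ bound the expected cost of each of the following operations on blocks of level at most $j$: drawing from $Q_A$, evaluating $w_A$, evaluating $E_A(u,\cdot)$, and drawing from $D_A(a,\cdot)$. Note that $N/\eta$ and $|\Sigma|^r$ are at most $m$, so $t_0=(m\ell)^{O(1)}$.

At level $j\ge1$:

- Drawing from $Q_A$ or evaluating $w_A$ costs at most $(m\ell)^{O(1)}+4t_{j-1}$.
- Evaluating the encoder takes $O(Nrm)$ evaluations of functions $w$.
- Decoding takes an expected number of at most $N/\eta$ trials, each consisting of one draw and one evaluation of the encoder.

Hence $t_j\le(m\ell)^{O(1)}t_{j-1}$, and $t_J=(m\ell)^{O(h)}$. All numbers are rational, and their bit lengths also grow by at most a factor $(m\ell)^{O(1)}$ per level. The bound therefore holds for exact arithmetic. The algorithm uses at most $\ell m$ sample strings and $(m\ell)^{O(1)}$ of these operations.

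Put $\Gamma=I(I+\ln|\Sigma|)h^4/\epsilon^3$ and $b=\ln(2\ell/\delta)$. We have $r=O(Ih^2/\epsilon^2)$ and $e^{4rhI/\eta}\ge h^2$. Using $\ln(x+b)\le\ln x+b/x$, we get

$$\ln N=O(\Gamma+b/h^2),\qquad \ln m=O(h\Gamma+b/h).$$

Thus $(m\ell)^{O(h)}=\exp(O(h^2\Gamma+b))$, which is (1). ∎

## Appendix B. Proofs of the Lower Bounds

**Proof of Theorem 2:** Let $q=2^k$, and let $H_2$ be the binary entropy in bits. Since $H_2(1/10)<\frac12$ and $1-H_2(1/4)>\frac16$, the Gilbert–Varshamov bound provides two codes for large $k$:

- a linear code $C\subseteq\mathbb F_2^k$ of dimension $\lfloor k/2\rfloor$ whose dual $C^\perp$ has minimum weight at least $k/10$;
- a binary code of length $6k$ and relative distance at least $\frac14$, with one word for each element of $[q]$.

Repeat each bit of the second code $\ell/(6k^2)$ times.

Let $s=(s_1,\dots,s_k)$ consist of independent, uniformly random balanced functions $[q]\to\mathbb F_2$. For $a\in[q]^k$, write $s(a)=(s_1(a_1),\dots,s_k(a_k))$. The source $P_s$ draws $z\in C$ uniformly, draws each $a_i$ uniformly from $s_i^{-1}(z_i)$, and writes the codewords of $a_1,\dots,a_k$. It needs to remember only $z$ and the current $a_i$, so it has at most $4^k$ states.

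*The queries reveal almost nothing.* Regard a query $\phi$ as a function on $[q]^k$, and take inner products under the uniform law. Put $\chi_i=(-1)^{s_i}$ and $\chi_v(a)=\prod_{i:v_i=1}\chi_i(a_i)$. The density of $a$ under $P_s$ is $\sum_{v\in C^\perp}\chi_v$. So the mean of $\phi$ differs from its uniform mean by

$$\Delta(s)=\sum_{v\in C^\perp\setminus\{0\}}\langle\phi,\chi_v\rangle.$$

For $x\ne x'$ we have $\mathbb E\,\chi_i(x)\chi_i(x')=-1/(q-1)$. Thus the second moment operator of $\chi_i$ is $1/(q-1)$ times the projection onto the functions of mean zero.

Let $\phi_v$ be the projection of $\phi$ onto the functions that have mean zero in each coordinate in the support of $v$ and do not depend on the others. These projections are mutually orthogonal, and

$$\mathbb E\langle\phi,\chi_v\rangle^2=(q-1)^{-|v|}\langle\phi_v,\phi_v\rangle.$$

Cross terms vanish by the symmetries $\chi_i\mapsto-\chi_i$. Hence $\mathbb E\Delta^2\le(q-1)^{-k/10}\le2\cdot2^{-k^2/10}$.

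Run the algorithm, answering each query with its uniform mean. Its queries and its output $Q$ are then independent of $s$. By Chebyshev's inequality and a union bound, all the answers are valid for $P_s$ except with probability $2\cdot2^{3k^2/40-k^2/10}=o(1)$.

*The output is far from the source.* Given a string $y$, let $a(y)$ be obtained by decoding each of its $k$ segments to a nearest codeword. For fixed $y$, the vector $s(a(y))$ is uniform in $\mathbb F_2^k$. It lies within distance $k/10$ of $C$ with probability at most $2^{(H_2(1/10)-1/2)k}=o(1)$.

If it does not, then every tuple $a$ with $s(a)\in C$ differs from $a(y)$ in more than $k/10$ coordinates. In each such segment, $y$ is at relative distance at least $\frac18$ from the codeword of $a_i$. So $y$ is at relative distance at least $1/80$ from the support of $P_s$.

By Markov's inequality, with probability $1-o(1)$ the law $Q$ gives weight at least $0.9$ to such strings $y$. In that case $\bar d(P_s,Q)>1/100$. Averaging over $s$ gives the required member of the family. ∎

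**Proof of Theorem 3:** Fix $j\ge1$, and let $q$ be a power of two with $4j\le q<8j$. Consider a tree of depth $j$ in which the children of each internal node are indexed by the nonzero elements $t$ of $\mathbb F_q$. A node with value $a\in\mathbb F_q$ draws a uniform slope $b\in\mathbb F_q$ and gives child $t$ the value $a+bt$.

The output lists the values of the leaves, each written in the binary Hadamard code of length $q$. Thus $\ell=q(q-1)^j$. The two sources have root values $0$ and $1$. Each needs to remember only the slopes on the current path, so it has $q^j\le\ell$ states.

If a node has different values in two runs, then at most one of its children has equal values. So in any two strings produced by the two sources, the fraction of differing leaves is at least

$$\Big(1-\frac1{q-1}\Big)^j\ge1-\frac j{q-1}\ge\frac23.$$

The Hadamard code has relative distance $\frac12$, so the sources are at $\bar d$-distance at least $\frac13$.

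We show by induction on the depth $d$ of a subtree that the law of fewer than $2^d$ of its leaves does not depend on the value of its root. For $d=0$ the set is empty. For $d\ge1$, at most one child has $2^{d-1}$ or more of the given leaves below it. The leaves below each other child have a law that does not depend on that child's value, and the subtrees are independent given the values of the children. The value of the exceptional child, if there is one, is uniform whatever the value of the root. This completes the induction.

The two sources therefore agree on every set of fewer than $2^j$ positions. Since $\log\ell=\Theta(j\log j)$, we have $2^j=\ell^{\Omega(1/\log\log\ell)}$. ∎
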